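# SEPARATING THE SMOOTH AND PIECEWISE POLYNOMIAL PARTS OF A DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a bounded density $f=f_1+f_2$ on $[0,1]$, where $f_1$ lies in a ball of the Besov space $B^s_{2,\infty}$ and $f_2$ is a piecewise polynomial of degree $d$ with at most $\tau\ge d+2$ knots. Block thresholding estimates the sum. This paper asks how well the summands can be told apart. With no assumption on the sizes or spacing of the jumps, the minimax risk for $f_1$ is found up to constant factors when $d+1/2<s<d+1$, and also when $s>d+1$ provided that $d=0$ or $\tau\ge(\log n)^2$. The integrated risk, the worst pointwise risk and the risk for the single number $\int f_1$ have the same order. For $s<d+1$, a logarithm in the rate passes from the numerator to the denominator at $\tau=n^{1/(4s+1)}$. For $s>d+1$, uniformly consistent separation is possible if and only if $\tau^{2d+3}=o(n\log n)$. Adapting to $s$ and $\tau$ together can cost a power of $n$.

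*MSC2020*: Primary 62G07; secondary 62G20.
*Key words and phrases.* Density estimation, Besov class, discontinuities, minimax rate, moment matching.

## 1. Introduction

Nonlinear density estimators cope well with discontinuities. Hall et al. (1998) made this precise with a class of densities $f=f_1+f_2$, in which $f_1$ has Besov smoothness $s$ and $f_2$ is a piecewise polynomial. Their block thresholded kernel estimator keeps the rate $n^{-2s/(2s+1)}$ while the number of knots of $f_2$ grows like a suitable power of $n$. Chicken (2001) obtained this rate with blocks of length $\log n$, the length suited to pointwise estimation; see also Chicken and Cai (2005).

These results concern the sum. The question here is whether the data also determine the two parts that define the class. The difficulty is that $f_1$ can round off a small jump of $f_2$. This changes $f$ only near the jump, but it changes both components everywhere to the right of it. Errors from different knots therefore accumulate in amplitude, and an excellent estimate of $f$ may say little about $f_1$.

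Such decompositions have been studied in regression. Eubank and Speckman (1994) treated a single change point semiparametrically, and Müller and Stadtmüller (1999) estimated the sum of the squared jumps. Pein (2021) proposed a method for recovering a step signal under a smooth disturbance, with applications in which the two parts have different physical sources. Vinas and Amini (2025) gave identifiability conditions and an algorithm for step and smooth decompositions. No minimax rate for the components appears to be known when the number of knots grows and their sizes and spacing are unrestricted.

The closest minimax results are for $m$ independent normal observations with unit variance. Collier et al. (2017) showed that the sum of a $k$-sparse mean vector has risk of order $k^2\log(1+m/k^2)$. Kotekal and Gao (2024) showed that a common mean contaminated by $k$ arbitrary shifts has risk of order $(k/m)^2/\log(ek^2/m)$ when $\sqrt m<k\le m/4$. Like Cai and Jin (2010), they used characteristic functions. Both logarithms reappear below, and the use of thresholding and of characteristic functions is taken from these papers. The lower bounds use moment matching, as in Lepski et al. (1999) and Cai and Low (2011). The new features are that the background is an unknown function, and that the knots may be placed anywhere and may cluster at any scale.

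In this paper the rate of separation, logarithms included, is determined for pieces of degree $d$ and smoothness $s>d+1/2$. Two cases are excluded: $s=d+1$, and fewer than $(\log n)^2$ knots when $d\ge1$ and $s>d+1$. Below $s=d+1$, scattered knots are least favorable. Above it, clustered knots take over once their number exceeds a power of $\log n$. The contrast with estimation of the sum is sharp. For $d=0$, $s=3/4$ and $n^{1/4}$ jumps, theorem 3 of Chicken (2001) estimates $f$ at the rate $n^{-3/5}$, whereas not even $\int f_1$ has a uniformly consistent estimator.

The classes and risks are defined in section 2. Section 3 constructs two estimators and states the theorems, which are proved in section 4.

## 2. Definitions and Notation

### *2.1 Besov and piecewise polynomial classes*

Let $\mathcal Fg$ be the unitary Fourier transform of $g\in L_2(\mathbb R)$, and put
$$\|g\|_{(s)}^2=\sup_{T\ge0}\,(1+T)^{2s}\int_{|\xi|\ge T}|\mathcal Fg|^2,\qquad \|g\|_{H^s}^2=\int(1+|\xi|)^{2s}|\mathcal Fg|^2 .$$
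The first is one of the equivalent norms of $B^s_{2,\infty}$, and $\|g\|_{(s)}\le\|g\|_{H^s}$. For $M>0$ define
$$F^s(M)=\{g:\operatorname{supp}g\subset[0,1],\ \|g\|_{(s)}\le M\}.$$

Let $P_{d,\tau}$ consist of the functions that vanish off $[0,1]$ and are piecewise polynomials of degree at most $d$, with at most $\tau$ knots in $(0,1)$. No continuity is required. The points $0$ and $1$ are also called knots, but are not counted in $\tau$.

Fix $A>1$. The class $V^s_{d,\tau}$ consists of the probability densities
$$f=f_1+f_2\le A,\qquad f_1\in F^s(M),\quad f_2\in P_{d,\tau}.$$
Up to rescaling the support, this is the class of Hall et al. (1998) and Chicken (2001). The uniform density on $[0,1]$ is written as $1$.

Let $Q$ be the B-spline of degree $d$ with integral one and knots $j/(2d+2)$, $0\le j\le d+1$. It is supported on $[0,1/2]$, and $|\mathcal FQ(\xi)|\le C(1+|\xi|)^{-d-1}$. If $s\le d+1/2$, then $\|Q\|_{(s)}<\infty$. The identity $1=\varepsilon Q+(1-\varepsilon Q)$ then shows that $f_1$ is not identifiable when $\tau\ge d+2$.

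If $s>d+1/2$, the members of $F^s(M)$ have $d$ continuous derivatives on $\mathbb R$. A compactly supported piecewise polynomial of degree at most $d$ with this property is zero, so the decomposition is unique. From now on $s>d+1/2$, and
$$\gamma=1-\frac{2d+1}{2s}\in(0,1).$$

### *2.2 Risks*

The observations $X_1,\dots,X_n$ are independent with density $f$. With infima over all estimators and suprema over $f\in V^s_{d,\tau}$, define
$$R^{\rm mass}=\inf_{\hat W}\sup_fE\Big(\hat W-\int f_1\Big)^2,\qquad R^{\rm glob}=\inf_{\hat f_1}\sup_fE\int_0^1(\hat f_1-f_1)^2,$$
$$R^{\rm loc}=\inf_{\hat f_1}\sup_f\sup_{0\le x\le1}E\big(\hat f_1(x)-f_1(x)\big)^2 .$$
All three are nondecreasing in $\tau$, and $R^{\rm mass}\le R^{\rm glob}\le R^{\rm loc}$.

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $\tau$ or $f$. The notation $a\asymp b$ means $cb\le a\le Cb$. All statements are for $n$ larger than such a constant.

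## 3. Estimation of the Components

### *3.1 The Basic Statistics*

Put $n'=n/4$. Draw two independent Poisson($n'$) sample sizes and take disjoint subsamples of these sizes. If their total exceeds $n$, the estimate is set to zero. This event adds at most $Ce^{-cn}$ to the risk. The subsamples may therefore be treated as independent Poisson processes $\Pi,\Pi'$ with intensity $n'f$. Averaging over this randomization does not increase the risk.

For a bounded real function $\varphi$ and a frequency $\omega>0$, let
$$\hat\theta(\varphi)=\frac1{n'}\sum_{X\in\Pi}\varphi(X),\qquad Z(\varphi,\omega)=\prod_{X\in\Pi}\Big(1+\frac{\mathrm i\omega\varphi(X)}{n'}\Big).$$
Define $\hat\theta'$ in the same way from $\Pi'$. The statistic $\hat\theta(\varphi)$ is unbiased for $\langle f,\varphi\rangle=\int f\varphi$. The statistic $Z(\varphi,\omega)$ is unbiased for $\exp(\mathrm i\omega\langle f,\varphi\rangle)$, a quantity on which even a large jump has bounded influence.

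### *3.2 The Estimators*

Suppose first that $s<d+1$. Let
$$y=\frac{\tau^{4s+1}}n,\qquad \lambda=\frac{\log(e+1/y)}{\log(e+y)},\qquad w=\Big(\frac{\tau\lambda}n\Big)^{1/(2s)},\qquad\sigma^2=\frac1{nw}.\tag{1}$$
Let $\chi_i$ be $w^{-1}$ times the indicator of the cell $[(i-1)w,iw)$, and put
$$\varphi_i=\sum_{k=0}^{d+1}(-1)^k\binom{d+1}k\chi_{i-k}.$$
The coefficient $\langle f_2,\varphi_i\rangle$ vanishes away from the knots. It is estimated by
$$\hat v_i=\mathbf 1\{|\hat\theta'(\varphi_i)|\ge t_0\}\,\Big(\hat\theta(\varphi_i)-\omega^{-1}\operatorname{Im}Z(\varphi_i,\omega)\Big),$$
where $\omega=c_1/(\sigma\sqrt\lambda)$ and $t_0=C_1\sigma\sqrt\lambda\,\mathbf 1\{y<1\}$. For $x\in[0,1]$ in the $j$th cell, set
$$\hat f_1(x)=\hat\theta(\chi_j)-\sum_{i=1}^j\binom{j-i+d}{d}\hat v_i .\tag{2}$$

Now suppose that $s>d+1$. Fix an integer $N>s$ and a $C^\infty$ probability density $\kappa$ with support in $(0,1)$. For an interval $J=[a,a+w)$ of any length $w$, put
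$$\kappa_J=w^{-1}\kappa\big((\cdot-a)/w\big),\qquad \psi_J=(-w)^d\kappa_J^{(d)},\qquad\varphi_J=(-w)^{d+1}\kappa_J^{(d+1)} .$$

A *block* $(I,m)$ is a half-open dyadic interval $I\subset[-1,3)$ with $|I|\le1$, divided into $m$ equal cells $J_1,\dots,J_m$ of width $w\ge(\log n)^2/n$. Let
$$L(m)=\log(1+m/\log n),\qquad\omega_{I,m}=c_2\sqrt{nwL(m)} .$$
The *frequencies* of the block are $2^{-k}\omega_{I,m}$, $0\le k\le n$. A *phase* is a polynomial $q$ of degree less than $N$ whose coefficients are multiples of $2\pi n^{-N-1}$ in $[0,2\pi)$. For a frequency $\omega$ and a phase $q$, define
$$\Phi(g)=\frac1m\sum_{j=1}^me^{\mathrm i\omega\langle g,\varphi_{J_j}\rangle-\mathrm iq(j)},\qquad\hat\Phi=\frac1m\sum_{j=1}^mZ(\varphi_{J_j},\omega)e^{-\mathrm iq(j)} .$$

A density $g$ *fits* the data if, for every block, frequency and phase,
$$|\langle g,\psi_I\rangle-\hat\theta(\psi_I)|<C_2\sqrt{\frac{\log n}{n|I|}},\tag{3}$$
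$$\frac1m\sum_{j=1}^m|\langle g,\varphi_{J_j}\rangle-\hat\theta(\varphi_{J_j})|<C_2\sqrt{\frac{1+m^{-1}\log n}{nw}},\tag{4}$$
$$|\Phi(g)-\hat\Phi|<\varepsilon_0\quad\text{whenever }m\ge C_3\log n.\tag{5}$$
Take the least $k$ for which some $g=g_1+g_2\in V^s_{d,k}$ fits, choose such a $g$, and set
$$\hat f_1=g_1.\tag{6}$$
If nothing fits, set $\hat f_1=0$. There are finitely many conditions and they are open in $L_1$, so $g$ can be chosen measurably from a countable dense subset of $V^s_{d,k}$.

Minimizing the number of knots under multiscale constraints follows Frick et al. (2014). No claim is made that (6) is quick to compute. The constants in both estimators are fixed in section 4.

### *3.3 Convergence Rates for the Components*

**Theorem 1** *Let $d+1/2<s<d+1$ and $\tau\ge d+2$. With $\lambda$ as in (1), put*
$$r_1=\tau\Big(\frac{\tau\lambda}n\Big)^\gamma .$$
*Then $R^{\rm mass}\asymp R^{\rm glob}\asymp R^{\rm loc}\asymp1\wedge r_1$. When $r_1\le1$, the estimator (2) attains this rate.*

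If $\tau=n^a$ with $a>0$, then $\lambda\asymp\log n$ for $a<1/(4s+1)$ and $\lambda\asymp1/\log n$ for $a>1/(4s+1)$. The theorem also covers the whole transition between these cases.

**Theorem 2** *Let $s>d+1$ and $\tau\ge d+2$, and suppose that $d=0$ or $\tau\ge(\log n)^2$. Put*
$$r_2=\tau\Big(\frac{\tau\log n}n\Big)^\gamma+\Big(\frac{\tau^{2d+3}}{n\log\tau}\Big)^\gamma .$$
*Then $R^{\rm mass}\asymp R^{\rm glob}\asymp R^{\rm loc}\asymp1\wedge r_2$. The estimator (6), which does not use $\tau$, satisfies*
$$\sup_{f\in V^s_{d,\tau}}E\|\hat f_1-f_1\|_\infty^2\le C(1\wedge r_2).$$

The first term of $r_2$ comes from isolated knots, each rounded off by $f_1$. The second comes from knots packed into a few short intervals, where together they imitate a smooth bend.

**Corollary 1** *Let $s>d+1/2$ and $s\ne d+1$. Each of the three risks tends to zero if and only if $\tau=o(\tau^*_n)$, where*
$$\tau_n^*=\begin{cases}(n/\log n)^{\gamma/(1+\gamma)},&d+1/2<s<d+3/4,\\ n^{\gamma/(1+\gamma)},&s=d+3/4,\\ (n\log n)^{\gamma/(1+\gamma)},&d+3/4<s<d+1,\\ (n\log n)^{1/(2d+3)},&s>d+1.\end{cases}$$

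Note that $\gamma<2s/(2s+1)$. Wherever $f$ can be estimated at the rate $n^{-2s/(2s+1)}$, subtraction shows that theorems 1 and 2 also give the order of the integrated minimax risk for $f_2$.

In Chicken (2001), a choice is offered between a slightly wider range of smoothness and slightly more discontinuities. For the components there is an unavoidable conflict between these two aims.

**Theorem 3** *Let $d+1/2<s'<s$, with $s,s'\neq d+1$, and let $\gamma'=1-(2d+1)/(2s')$. For every sufficiently small fixed $\varepsilon>0$ and $\tau=\lfloor n^\varepsilon\rfloor$, the three minimax risks are at most $n^{-\gamma'}(\log n)^C$ over each of $V^s_{d,\tau}$ and $V^{s'}_{d,0}$. Over the union of these two classes they are at least $cn^{\varepsilon-\gamma'}$.*

All lower bounds are proved with $\|f_1\|_{H^s}\le M$, so the results hold for Sobolev balls as well. For those balls theorem 1 extends to $s=d+1$ with the same proof, because lemma 1(a) below remains true. The exact logarithmic factor for the Besov ball at $s=d+1$ is not determined here.

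## 4. Proofs

### *4.1 Preliminaries*

For an interval $I$, let $3I$ be the concentric closed interval three times as long. Let $\Delta_wg=g-g(\cdot-w)$.

**Lemma 1** *Let $g\in F^s(M)$. Then $\|g\|_\infty\le C$, and the following hold.*

*(a) If $s<d+1$ and $0<w\le1$, then $\|\Delta_w^{d+1}g\|_2\le Cw^s$ and $\|\Delta_wg\|_\infty\le Cw^{s-d-1/2}$.*

*(b) If $s>d+1$, then $\|g^{(d+1)}\|_2\le C$. For dyadic intervals $I$ there are polynomials $p_I$ of degree less than $N$ such that $\rho_I=\|g^{(d+1)}-p_I\|_{L_2(3I)}$ satisfies*
$$\sum_{|I|=\ell}\rho_I^2\le C\ell^{2(s-d-1)}\qquad\text{for each dyadic }\ell\le1 .$$

*Proof.* On the shell $T\le|\xi|<2T$, $T\ge1$, the function $\mathcal Fg$ has $L_2$ norm at most $MT^{-s}$ and $L_1$ norm at most $CT^{1/2-s}$. Sum over dyadic shells and use $|1-e^{-\mathrm i\xi w}|\le2\wedge|\xi|w$. This gives everything except the last display.

For that display, split $g^{(d+1)}=G_0+G_1$ into frequencies below and above $1/\ell$. The same summation gives $\|G_1\|_2+\ell^N\|G_0^{(N)}\|_2\le C\ell^{s-d-1}$. Let $p_I$ be the Taylor polynomial of $G_0$ at the center of $I$. Then
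$$\rho_I\le\|G_1\|_{L_2(3I)}+C\ell^N\|G_0^{(N)}\|_{L_2(3I)},$$
and the intervals $3I$ have bounded overlap. ∎

Two standard facts about Poisson processes will be used. First, $E\prod_{X\in\Pi}(1+g(X))=\exp(n'\int gf)$ for bounded complex $g$, as is seen by conditioning on the number of points. Hence, if $|\varphi|\le C/w$ and $\varphi$ is supported in an interval of length $Cw$,
$$\operatorname{var}\hat\theta(\varphi)\le\frac C{nw},\qquad EZ(\varphi,\omega)=e^{\mathrm i\omega\langle f,\varphi\rangle},\qquad E|Z(\varphi,\omega)|^2\le e^{C\omega^2/(nw)} .\tag{7}$$
Second, Bernstein's inequality (see Reynaud-Bouret (2003)) gives, for bounded $\varphi$ and $x>0$,
$$\Pr\Big(|\hat\theta(\varphi)-\langle f,\varphi\rangle|>\|\varphi\|_2\sqrt{2Ax/n'}+\|\varphi\|_\infty x/(3n')\Big)\le2e^{-x}.\tag{8}$$

The next two lemmas are for the lower bounds.

**Lemma 2** *For every odd $K\ge1$ there is a signed measure $\mu$ on $[-1,1]$ with*
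$$\int(1+K^2a^2)\,d|\mu|\le1,\qquad\int a\,d\mu=\frac1{6K},\qquad\int a^k\,d\mu=0\quad(2\le k\le K).$$

*Proof.* The function $U(a)=\{\sin(K\arcsin a)/(Ka)\}^2$ is an even polynomial of degree $2K-2$. It satisfies $U(0)=1$ and $0\le U\le1\wedge(Ka)^{-2}$ on $[-1,1]$.

If $p$ has degree at most $K$ and $|p(a)|\le1+K^2a^2$ on $[-1,1]$, then $|pU|\le2$ there. Bernstein's inequality for polynomials gives $|p'(0)|=|(pU)'(0)|\le6K$. The functional $p\mapsto p'(0)/(6K)$ thus has norm at most one for the norm $\sup|p(a)|/(1+K^2a^2)$. The Hahn–Banach and Riesz theorems represent it by the required measure. ∎

Let $H_t$, $0\le t\le1$, be a measurable family of functions supported in $[0,1]$, with $|H_t|\le C$ and $\int H_t=0$. Let $\mu$ be a signed measure on $[-1,1]$ with total variation at most one and moments $\mu_k$. Let $0<b\le(\log n)^{-3}$, and let $\beta$ be a real function on $[0,1]$ with $\|\beta\|_1\le n$. Assume that $[0,1]$ is covered by at most $n$ cells $J$, each satisfying
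$$\int|\beta(t)|\,\mathbf 1\{H_t\not\equiv0\text{ on }J\}\,dt\le C.\tag{9}$$

For $z=(a,t)$ put $h_z=baH_t$. Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition of $\mu(da)\beta(t)dt$, and put $\bar h=\int h_z\,\nu(dz)$. With Poisson processes $\Xi^\pm$ of intensities $\nu^\pm$, define
$$f^-=1+\bar h+\sum_{z\in\Xi^-}h_z,\qquad f^+=1+\sum_{z\in\Xi^+}h_z .$$

**Lemma 3** *Suppose that on events $B^\pm$ there are decompositions $f^\pm=f_1^\pm+f_2^\pm$ with $f_1^\pm\in F^s(M)$ and $f_2^\pm\in P_{d,\tau}$. Suppose also that on these events $\int f_1^+$ and $\int f_1^-$ lie in two nonrandom intervals at distance at least $\Delta$. Then*
$$R^{\rm mass}\ge\frac{\Delta^2}8\big\{\Pr(B^+)+\Pr(B^-)-1-\chi-o(1)\big\},$$
*where*
$$\chi^2=\sum_{k\ge2}\frac{(2nb^2)^k\mu_k^2}{k!}\iint|\beta(t)\beta(t')|\Big(\int|H_tH_{t'}|\Big)^kdt\,dt' .$$

*Proof.* For $0\le u\le1$, let $\Xi_u$ have intensity $(1-u)\nu^-+u\nu^+$, and put
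$$f_u=1+(1-u)\bar h+\sum_{z\in\Xi_u}h_z .$$
The *load* of a configuration is the maximum, over cells $J$, of the number of its points for which $H_t\not\equiv0$ on $J$. Let $\mathcal G$ be the indicator that the load is at most $j_n=\lceil(\log n)^2\rceil$.

By (9), $\|\bar h\|_\infty\le Cb$, and the load of $\Xi_u$ reaches $j_n$ with probability at most $nC^{j_n}/j_n!\le n^{-3}$. When the load is at most $j_n+1$, $\|f_u-1\|_\infty\le C/\log n$. In that case $f_u$ is a density with values in $[1/2,A]$ on $[0,1]$.

Put $q_u=E[\mathcal G(\Xi_u)f_u^{\otimes n}]$. For bounded $F$, the perturbation formula for finite Poisson processes (Last and Penrose (2018), chapter 19) is
$$\frac d{du}EF(\Xi_u)=\int E\{F(\Xi_u+\delta_z)-F(\Xi_u)\}\,\nu(dz).$$
Adding the derivative of the term $(1-u)\bar h$ gives
$$\frac{dq_u}{du}=E\big[\mathcal G(\Xi_u)f_u^{\otimes n}S(f_u)\big]-\int E\big[\{\mathcal G(\Xi_u)-\mathcal G(\Xi_u+\delta_z)\}(f_u+h_z)^{\otimes n}\big]\nu(dz),$$
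where
$$S(f)=\int\Big\{\prod_{i=1}^n\Big(1+\frac{h_z}f(x_i)\Big)-1-\sum_{i=1}^n\frac{h_z}f(x_i)\Big\}\,\nu(dz).$$
The integrand in the last term of $dq_u/du$ vanishes unless the load equals $j_n$. That term therefore has $L_1$ norm at most $n^{-2}$.

Expand the product in $S(f)$ over subsets of $\{1,\dots,n\}$. Since $\int h_z=0$, different subsets are orthogonal under $f^{\otimes n}$. For a density $f\ge1/2$ this gives
$$\int S(f)^2f^{\otimes n}=\sum_{k\ge2}\binom nk\iint\Big(\int\frac{h_zh_{z'}}f\Big)^k\nu(dz)\nu(dz')\le\chi^2 .$$
By Cauchy–Schwarz and integration in $u$, $\|q_1-q_0\|_1\le\chi+n^{-2}$.

An estimator of $\int f_1$ yields a test by choosing the nearer of the two intervals. Each error of the test costs at least $\Delta^2/4$. Restricted to $B^\pm\cap\{\mathcal G=1\}$, the two averaged error probabilities sum to at least $\Pr(B^+)+\Pr(B^-)-1-\|q_1-q_0\|_1-o(1)$. The larger of the two is at least half of this. ∎

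Finally, let $\zeta$ be any fixed smooth function of compact support, and $\zeta_w=w^{-1}\zeta(\cdot/w)$. The bound on $\mathcal FQ$ and the rapid decay of $\mathcal F\zeta$ give
$$\|Q*\zeta_w\|_{H^s}^2\le Cw^{2d+1-2s},\qquad0<w\le1.\tag{10}$$

### *4.2 Proof of Theorem 1*

It is enough to treat $r_1\le1$. Indeed, if $r_1>1$, the zero estimator gives the upper bound. Also $r_1\to0$ at $\tau=d+2$, and $r_1$ grows by at most a constant factor when $\tau$ grows by one. Some smaller $\tau$ therefore has $c\le r_1\le1$, and monotonicity gives the lower bound.

The definitions in (1) yield
$$w^{2s-1}=\tau\lambda\sigma^2,\qquad r_1=\tau w^{2s-2d-1}=w^{-2d}\tau^2\lambda\sigma^2,\qquad\tau^2w=(y\lambda)^{1/(2s)}.\tag{11}$$
Since $0<2s-2d-1\le1$, it follows that $\tau w\le1$. Together with (1), this gives
$$\tau\lambda\ge c,\qquad nw\ge cn^{1-1/(2s)},\qquad\lambda+\lambda^{-1}\le C\log n,\qquad w=o(1).\tag{12}$$

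Put $u_i=\langle f_1,\varphi_i\rangle$, $v_i=\langle f_2,\varphi_i\rangle$ and $\theta_i=u_i+v_i$. The set $\mathcal S=\{i:v_i\neq0\}$ has at most $C\tau$ elements. By lemma 1(a),
$$\sum_iu_i^2\le w^{-1}\|\Delta_w^{d+1}f_1\|_2^2\le C\tau\lambda\sigma^2.\tag{13}$$
Inverting the differences gives $\langle f_2,\chi_j\rangle=\sum_{i=1}^j\binom{j-i+d}dv_i$. Therefore
$$\hat f_1(x)-f_1(x)=\{\hat\theta(\chi_j)-\langle f,\chi_j\rangle\}+\{\langle f_1,\chi_j\rangle-f_1(x)\}-\sum_{i=1}^j\binom{j-i+d}d(\hat v_i-v_i).$$
The first two terms have mean squares at most $C\sigma^2$ and $Cw^{2s-2d-1}$. Both are at most $Cr_1$.

The last sum has at most $2/w$ terms, with weights at most $Cw^{-d}$. Terms whose indices differ by more than $d+1$ are independent. By (11), it suffices to prove, for sums over $1\le i\le j$,
$$\sum_i|E\hat v_i-v_i|\le C\tau\sigma\sqrt\lambda,\qquad\sum_i\operatorname{var}\hat v_i\le C\tau^2\lambda\sigma^2.\tag{14}$$

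*Bound on the bias*

Let $\pi_i=\Pr(|\hat\theta'(\varphi_i)|\ge t_0)$. Then
$$(1-\pi_i)\theta_i^2\le Ct_0^2.\tag{15}$$
This is clear if $t_0=0$ or $|\theta_i|\le2t_0$. Otherwise $y<1$ and $\lambda\ge1$, and Chebyshev's inequality gives $1-\pi_i\le C\sigma^2/\theta_i^2$.

By (7), $E\hat v_i=\pi_i\Lambda(\theta_i)$, where $\Lambda(\theta)=\theta-\omega^{-1}\sin\omega\theta$. For $i\notin\mathcal S$ the absolute bias is at most $|\Lambda(u_i)|\le\omega u_i^2$. For $i\in\mathcal S$ it is at most
$$\omega^{-1}+(1-\pi_i)|\theta_i|+|u_i|\le2\omega^{-1}+Ct_0+\omega u_i^2 .$$
Summing and using (13) proves the first part of (14).

*Bound on the variance, and determination of $c_1$ and $C_1$*

By (7), $\operatorname{var}(\operatorname{Im}Z)\le e^{C\omega^2\sigma^2}-1$. Using the independence of $\Pi$ and $\Pi'$, the bound $|\Lambda(\theta)|\le2|\theta|$, and (15),
$$\operatorname{var}\hat v_i\le C\pi_i\big(\sigma^2e^{C_0c_1^2/\lambda}+t_0^2\big),$$
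where $C_0$ does not depend on $c_1$. Choose $c_1$ so that $C_0c_1^2\le1/(4s)$.

If $y\ge1$, then $t_0=0$ and $1/\lambda\le\log(e+y)$. The variances sum to at most
$$Cw^{-1}\sigma^2y^{1/(4s)}\le Cw^{-1}\sigma^2\lambda(y\lambda)^{1/(2s)}=C\tau^2\lambda\sigma^2 .$$

If $y<1$, then $\operatorname{var}\hat v_i\le C\pi_i\lambda\sigma^2$. Apply (8) with $x=2\lambda\ge\log(1/y)$, noting that $\lambda\sigma^2=o(1)$. For $C_1$ large, this gives $\pi_i\le2y\le2\tau^2w$ whenever $|\theta_i|\le t_0/2$. By (13), at most $C\tau$ indices have $|\theta_i|>t_0/2$. Thus $\sum_i\pi_i\le C\tau^2$. This proves (14) and the upper bound.

*Lower bound from scattered knots*

This part uses only $s>d+1/2$, $r_1\le1$ and $\tau w\le1$. It will be used again for theorem 2.

Let $\zeta$ be smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,d$. Put
$$H=w^{-d}(Q-Q*\zeta_w).$$
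Convolution with $\zeta_w$ reproduces polynomials of degree $d$. Hence $H$ is bounded by a constant and vanishes at distance more than $w$ from the knots of $Q$. Also $\int H=0$.

Let $\beta_0$ be a smooth probability density supported in $[1/8,3/8]$. Set $H_t=H(\cdot-t)$ for $t$ in this interval and $H_t=0$ otherwise. Take $\mu$ from lemma 2, where $K$ is the least odd integer not below $\log(e+y)$. For small constants $\varepsilon$ and $c_3$, let
$$\beta=\varepsilon\tau\beta_0,\qquad\delta^2=c_3\lambda\sigma^2,\qquad b=K\delta .$$
With cells of width $w$, the conditions preceding lemma 3 follow from $\tau w\le1$ and (12).

The integral $\int|H_tH_{t'}|$ is at most $Cw$. It vanishes unless $t-t'$ is within $2w$ of a difference of two knots of $Q$. Therefore
$$\chi^2\le C\varepsilon^2(y\lambda)^{1/(2s)}\sum_{k>K}\frac{(Cc_3K^2\lambda)^k}{k!}.$$
If $y<1$, then $K=3$ and the sum is at most $(e+1/y)^{Cc_3}$. If $y\ge1$, then $\lambda\le1$ and $K\lambda\le4$. The inequality $k!\ge(k/e)^k$ then bounds the sum by $e^{-K}\le1/y$ for small $c_3$. In both cases $\chi\le C\varepsilon$ once $c_3$ is small.

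Decompose $f^\pm$ by
$$f_2^\pm=1+bw^{-d}\sum_{(a,t)\in\Xi^\pm}aQ(\cdot-t),\qquad f_1^\pm=f^\pm-f_2^\pm .$$
Thus $f_1^\pm$ is the sum $-bw^{-d}\sum a\,(Q*\zeta_w)(\cdot-t)$, plus $\bar h=(\delta/6)\,\beta*H$ in the case of $f_1^-$.

A Poisson sum in a Hilbert space satisfies $E\|\sum F(z)\|^2=\|\int F\,d\nu^\pm\|^2+\int\|F\|^2d\nu^\pm$. Lemma 2 gives $\int|a|\,d|\mu|\le1/K$ and $\int a^2d|\mu|\le1/K^2$. By the smoothness of $\beta_0$, (10) and (11),
$$E\|f_1^\pm\|_{H^s}^2\le C\tau^2\delta^2w^{-2d}+C\tau\delta^2w^{1-2s}=Cc_3(r_1+1).$$
For small $c_3$, therefore, $f_1^\pm\in F^s(M)$ with probability at least $0.95$. The expected number of knots of $f_2^\pm$ is at most $(d+2)\varepsilon\tau$. Fix $\varepsilon$ so small that $\chi\le0.1$ and $f_2^\pm\in P_{d,\tau}$ with probability at least $0.95$.

Now $\int f_1^\pm=-bw^{-d}\sum a$. The two means differ by $\varepsilon\tau\delta w^{-d}/6$, and each variance is at most $\varepsilon\tau\delta^2w^{-2d}$. If $\tau$ is at least a large constant $\tau_0$, each integral is within a third of this difference from its mean with probability at least $0.95$. Lemma 3 applies with $\Pr(B^\pm)\ge0.85$ and $\Delta=\varepsilon\tau\delta w^{-d}/18$. By (11), $R^{\rm mass}\ge cr_1$.

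If $d+2\le\tau<\tau_0$, take instead $\mu$ to be the unit mass at $1$, $\beta=\beta_0$ and $b=\delta$. Then $\chi^2\le Cwe^{Cc_3\lambda}=o(1)$ for small $c_3$. The process $\Xi^-$ is empty, and $f_1^-=\bar h\in F^s(M)$ has integral zero. With probability $1/e$ the process $\Xi^+$ has exactly one point. In that event $f_2^+\in P_{d,d+2}$, $\|f_1^+\|_{H^s}^2\le Cc_3$ and $\int f_1^+=-\delta w^{-d}$. Lemma 3 again gives $R^{\rm mass}\ge cr_1$. ∎

### *4.3 Proof of Theorem 2*

Both $f_1$ and the estimator (6) are bounded by a constant. For the upper bound it may therefore be assumed that $r_2$ is below a small constant. In particular, $\tau\le n^{0.4}$.

*Determination of the constants*

There are constants $c_0$ and $m_0$ such that, for $m\ge m_0$ and every polynomial $p$ of degree less than $N$,
$$\frac1m\sum_{j=1}^m\langle p,\kappa_{J_j}\rangle^2\ge c_0\sup_{3I}p^2.\tag{16}$$
To see this, rescale to $|I|=1$ and $\sup_{3I}|p|=1$. By equivalence of norms, $\int_Ip^2$ is bounded below and $p'$ is bounded. The left side of (16) is then within $C/m$ of $\int_Ip^2$. Take $m_0$ to be an integer with $m_0\ge400/c_0$, and put $\varepsilon_0=c_0/100$.

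The other constants are chosen so that the true $f$ fits with probability $1-O(n^{-2})$. There are at most $Cn^2$ blocks. For (3), apply (8) with $x=5\log n$. For (4), apply (8) to the $2^m$ functions $\sum_j\pm\varphi_{J_j}$ with $x=m+5\log n$. These functions have squared $L_2$ norm at most $Cm/w$ and supremum at most $C/w$. Since $nw\ge(\log n)^2$, both conditions hold with the stated probability for large $C_2$.

For (5), the variables $Z_j=Z(\varphi_{J_j},\omega)$ are independent. The cell $J_j$ contains more than $3An'w$ points with probability at most $e^{-c(\log n)^2}$. If it does not, and $c_2$ is small, then
$$|Z_j|^2\le e^{C\omega^2/(nw)}\le(1+m/\log n)^{1/2}.$$
By (7) the same bound holds for $E|Z_j|^2$. Setting $Z_j$ to zero on the exceptional event thus changes its mean by $o(1)$. Hoeffding's inequality for the real and imaginary parts gives
$$\Pr(|\hat\Phi-\Phi(f)|\ge\varepsilon_0)\le4\exp\{-cm(1+m/\log n)^{-1/2}\}+me^{-c(\log n)^2}.$$
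For $m\ge C_3\log n$ the first term is at most $4n^{-c\sqrt{C_3/2}}$. The number of conditions is bounded by a fixed power of $n$, so a large $C_3$ suffices.

Finally, decrease $c_2$ so that $c_2C_2\sqrt{C_3+1}\le\varepsilon_0$. If both $f$ and $g$ fit, then
$$|\Phi(f)-\Phi(g)|\le2\varepsilon_0\tag{17}$$
for every block, frequency and phase. For $m\ge C_3\log n$ this follows from (5). For smaller $m$ it follows from (4) and $L(m)\le m/\log n$.

From now on suppose that $f$ fits. The selected $g=g_1+g_2$ then lies in $V^s_{d,\tau}$. Put
$$G=(f_1-g_1)^{(d)} .$$
This function is absolutely continuous, $G(0)=0$, and $\|f_1-g_1\|_\infty\le\|G\|_\infty$. Fix $x_0\in[0,1]$. Let $\mathcal T$ consist of $x_0$ and all knots of $f_2$ and $g_2$, so that $|\mathcal T|\le2\tau+3$.

*Choice of the blocks*

Let $k(I)=|\mathcal T\cap I|$ and
$$\Psi(k)=\frac{\tau k^{2d+2}}{nL(k)} .$$
The function $\Psi$ is increasing, $\Psi(2k)\le C\Psi(k)$, and $\Psi(1)\ge1/n$. Also $\Psi(2\tau+3)\le1$. This is immediate if $\tau\le(\log n)^2$. Otherwise it follows from $L(\tau)\ge\frac12\log\tau$ and the smallness of $r_2$.

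Call a dyadic interval *crowded* if $k(I)\ge1$ and $|I|^{2s}\le\Psi(k(I))$. As in the Calderón–Zygmund decomposition, the maximal crowded intervals are disjoint and cover $\mathcal T$. The parent of such an interval is not crowded, so
$$\tfrac12\Psi(k(I))^{1/(2s)}<|I|\le\Psi(k(I))^{1/(2s)}.\tag{18}$$
Divide each maximal crowded $I$ into $m=m_0k(I)$ cells. Their width is at least $cn^{-0.9}$, so $(I,m)$ is a block.

*Bound within a block*

Fix such an $I$, and write $k=k(I)$, $\ell=|I|$ and $w=\ell/m$. Let $p,\rho_I$ and $\tilde p,\tilde\rho_I$ be given by lemma 1(b) for $f_1$ and $g_1$. Put
$$P(j)=w^{d+1}\langle p,\kappa_{J_j}\rangle,\qquad\tilde P(j)=w^{d+1}\langle\tilde p,\kappa_{J_j}\rangle,\qquad D=w^{d+1}\sup_{3I}|p-\tilde p| .$$
Both $P$ and $\tilde P$ are polynomials in $j$ of degree less than $N$. Since $p$ and $\tilde p$ have bounded $L_2(3I)$ norms, $D\le C$. Integration by parts and Cauchy–Schwarz give
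$$\eta:=\frac1m\sum_j\Big(|\langle f_1,\varphi_{J_j}\rangle-P(j)|+|\langle g_1,\varphi_{J_j}\rangle-\tilde P(j)|\Big)\le Cw^{d+1}\ell^{-1/2}(\rho_I+\tilde\rho_I).$$

The claim is that
$$D\le1/\omega_{I,m}+C\eta.\tag{19}$$
Suppose that $D>1/\omega_{I,m}$. Then some frequency satisfies $1/2\le\omega D\le1$. Choose a phase with $e^{\mathrm iq(j)}=e^{\mathrm i\omega P(j)}+O(n^{-2})$ for $1\le j\le m$.

In all but $k$ cells, $\langle f_2,\varphi_{J_j}\rangle=\langle g_2,\varphi_{J_j}\rangle=0$. Hence
$$|\Phi(f)-1|+\Big|\Phi(g)-\frac1m\sum_je^{\mathrm i\omega(\tilde P(j)-P(j))}\Big|\le\frac{4k}m+\omega\eta+o(1).$$
Use $1-\cos x\ge x^2/3$ for $|x|\le1$, together with (16) and (17). The result is
$$\frac{c_0}{12}\le\frac1m\sum_j\big\{1-\cos\omega(\tilde P(j)-P(j))\big\}\le\frac{3c_0}{100}+\omega\eta+o(1).$$
Thus $\omega\eta\ge c_0/24$ and $D\le1/\omega\le C\eta$, which proves (19).

By (18),
$$\Big(\frac{\ell}{w^{d+1}\omega_{I,m}}\Big)^2\le\frac{Ck^{2d+3}}{nL(k)\ell^{2d+1}}\le C\,\frac k\tau\,\ell^{2s-2d-1}.\tag{20}$$
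Define
$$e(I)=\sqrt{k/\tau}\;\ell^{s-d-1/2}+\sqrt\ell\,(\rho_I+\tilde\rho_I).$$
Then (19) and (20) give
$$\int_{3I}|G'|\le3\ell w^{-d-1}D+\sqrt{3\ell}\,(\rho_I+\tilde\rho_I)\le Ce(I).\tag{21}$$

*Bound between blocks*

Consider the gap between consecutive maximal crowded intervals $I$ and $I'$. If it is no longer than the longer of the two, (21) bounds the change of $G$ across it.

Otherwise the gap contains the dyadic interval $J$ of length $\ell=|I|$ adjacent to $I$. The gap contains no knot, so $(f_2-g_2)^{(d)}$ equals a constant $a$ on it. Condition (3) for $f$ and $g$ gives
$$|\langle G,\kappa_J\rangle+a|\le2C_2\sqrt{\frac{\log n}{n\ell^{2d+1}}}\le Ce(I).$$
The last step uses $\log n\le k/L(k)$ and (20). By (21), $G$ is within $Ce(I)$ of $-a$ at this end of the gap. Likewise it is within $Ce(I')$ of $-a$ at the other end.

In both cases $G$ changes across the gap by at most $C\{e(I)+e(I')\}$. The points $0$ and $x_0$ lie in maximal crowded intervals, so
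$$|G(x_0)|\le C\sum_Ie(I).$$

*Summation over the blocks*

For $k=1,2,4,\dots$, at most $C\tau/k$ of the intervals have $k\le k(I)<2k$. By (18) they have a bounded number of different lengths, all of order $\Psi(k)^{1/(2s)}$. Cauchy–Schwarz and lemma 1(b) bound their total contribution by $C\sqrt{E_k}$, where
$$E_k=\frac\tau k\,\Psi(k)^\gamma .$$
Since $x_0$ was arbitrary, $\|G\|_\infty\le C\sum_k\sqrt{E_k}$, the sum being over powers of two up to $2\tau+3$.

Let $\alpha=(2d+2)\gamma-1$, which is positive because $s>d+1$. The quantity $E_1$ has the order of the first term of $r_2$, and $E_k\asymp E_1k^\alpha\{L(k)\log n\}^{-\gamma}$. In particular,
$$E_k\asymp E_1k^{\alpha-\gamma}\quad(k\le\log n),\qquad E_k\le CE_\tau(k/\tau)^{\alpha/2}\quad(\log n\le k\le2\tau+3).$$

Suppose that $\alpha<\gamma$, as is always the case for $d=0$. The sum is then at most $C(\sqrt{E_1}+\sqrt{E_\tau})$. If $\tau\le(\log n)^{\gamma/\alpha}$, then $E_\tau\le CE_1$. Otherwise $L(\tau)\asymp\log\tau$, and $E_\tau$ has the order of the second term of $r_2$.

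Suppose that $\alpha\ge\gamma$. Then $d\ge1$, so $\tau\ge(\log n)^2$ and again $L(\tau)\asymp\log\tau$. There are $O(\log\log n)$ terms with $k\le\log n$, and each has $E_k\le CE_\tau(\log n)^{-\alpha/2}$. The whole sum is at most $C\sqrt{E_\tau}$.

Thus $\|\hat f_1-f_1\|_\infty^2\le Cr_2$ whenever $f$ fits. The complementary event contributes $O(n^{-2})$, and the upper bound follows.

*Lower bound from clustered knots*

Let $a_0>0$ be a small constant. If $\tau\le n^{a_0}$, the quantities in (1) satisfy $\lambda\asymp\log n$, $r_1\le1$ and $\tau w\le1$. Section 4.2 then gives the first term of $r_2$ as a lower bound.

The ratio of the second term to the first is $\tau^\alpha(\log n\log\tau)^{-\gamma}$. The second term therefore dominates when $\tau>n^{a_0}$, and the first dominates when $\tau$ is bounded. It remains to obtain the second term for $\tau$ above a large constant. By monotonicity, as in section 4.2, assume that $\tau^{2d+3}\le n\log\tau$.

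For a small constant $\varepsilon$, put
$$\ell=\frac12\Big(\frac{\tau^{2d+3}}{n\log\tau}\Big)^{1/(2s)},\qquad B=\varepsilon\,\ell^{s-d-1/2}\,Q*\kappa_{[0,\ell)} .$$
By (10), $\|B\|_{H^s}\le M$, and $B$ is supported in $[0,1]$. The derivative $B^{(d+1)}$ is supported on $d+2$ intervals of length $\ell$ and is bounded by $C\varepsilon\ell^{s-d-3/2}$.

Divide $[0,1]$ into $\lfloor\tau/(16(d+2)\ell)\rfloor$ equal cells. Their width satisfies $w\asymp\ell/\tau\ge cn^{-0.9}$. Call a cell *active* if $B^{(d+1)}$ does not vanish identically on it. At most $\tau/4$ cells are active.

For $t$ in a cell $J$, let $H_t$ be $\{(x-t)/w\}^d\,\mathbf 1\{x>t\}$ minus its mean over $J$ for $x\in J$, and zero elsewhere. Take $\mu$ from lemma 2, where $K$ is the least odd integer not below $2\log\tau$. Set
$$b^2=\frac K{50nw},\qquad\beta=\frac{6Kw^d}{b\,d!}\,B^{(d+1)} .$$
Then
$$w^2\|\beta\|_\infty^2\le C\varepsilon^2Kn\ell^{2s}\tau^{-2d-3}\le C\varepsilon^2 .$$
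Hence $\|\beta\|_1\le C\varepsilon\tau$, and the conditions preceding lemma 3 hold. Since $\int|H_tH_{t'}|\le w$,
$$\chi^2\le\|\beta\|_1^2\sum_{k>K}\frac{(K/25)^k}{k!}\le C\varepsilon^2\tau^2e^{-K}\le C\varepsilon^2 .$$

Here $\bar h=(w^d/d!)\int B^{(d+1)}(t)H_t\,dt$. By Taylor's formula with integral remainder, $B-\bar h$ is a polynomial of degree at most $d$ on each cell. On a run of inactive cells it equals $B$, which is a single polynomial there. Its interior knots are thus among the at most $\tau/2$ endpoints of active cells.

Take $f_1^-=B$, $f_1^+=0$ and $f_2^\pm=f^\pm-f_1^\pm$. Then $f_2^\pm$ is a piecewise polynomial of degree at most $d$ with at most $\tau/2+|\Xi^\pm|$ interior knots. By Markov's inequality it lies in $P_{d,\tau}$ with probability at least $1-C\varepsilon$. For small $\varepsilon$, lemma 3 with $\Delta=\int B=\varepsilon\ell^{s-d-1/2}$ gives
$$R^{\rm mass}\ge c\,\ell^{2s-2d-1}\ge c\Big(\frac{\tau^{2d+3}}{n\log\tau}\Big)^\gamma .\qquad∎$$

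### *4.4 Proof of Corollary 1*

By monotonicity it is enough to consider $\tau$ within a factor $\log n$ of $\tau_n^*$.

For $s<d+1$, write $r_1=(\tau^{1+1/\gamma}\lambda/n)^\gamma$. The exponent $\gamma/(1+\gamma)$ is below, equal to or above $1/(4s+1)$ according as $s$ is below, equal to or above $d+3/4$. In the first case $\lambda\asymp\log n$, and in the third $\lambda\asymp1/\log n$. In the second case $r_1=(y\lambda)^\gamma$, which tends to zero if and only if $y$ does.

For $s>d+1$, the second term of $r_2$ dominates in this range and $\log\tau\asymp\log n$. ∎

### *4.5 Proof of Theorem 3*

Theorems 1 and 2 bound the risks over $V^s_{d,\tau}$ by $C\tau^{2d+3}(\log n/n)^\gamma$. This is at most $n^{-\gamma'}$ for small $\varepsilon$, because $\gamma>\gamma'$. The same theorems, applied with $\lceil(\log n)^2\rceil$ knots, give the stated bound over $V^{s'}_{d,0}$.

For the union, let $k=\lfloor\tau/(d+2)\rfloor$, $w=n^{-1/(2s')}$ and $\delta^2=c_4/(knw)$, where $c_4$ is a small constant. Take $\varepsilon$ so small that $kw\le1$ and $kn^{-\gamma'}=o(1)$. With $\zeta$, $H$ and $\beta_0$ defined as in section 4.2, draw $t_1,\dots,t_k$ independently from $\beta_0$ and put
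$$U=\delta w^{-d}\sum_{i=1}^kQ(\cdot-t_i).$$
Then $(\int U)^2=c_4kn^{-\gamma'}$ and $\|U\|_\infty=o(1)$. Also $U-U*\zeta_w=\delta\sum_iH(\cdot-t_i)$. Separating mean and variance, and using (10) and $\|H\|_1+\|H\|_2^2\le Cw$,
$$E\|U*\zeta_w\|_{H^{s'}}^2\le Ck^2\delta^2w^{-2d}+Ck\delta^2w^{1-2s'}\le Cc_4,$$
$$E\|U-U*\zeta_w\|_2^2\le Ck\delta^2w(1+kw)\le Cc_4/n .$$
Fix points $t_i$ for which both bounds hold with $C$ tripled. For small $c_4$,
$$f^+=0+\Big(1-\int U+U\Big)\in V^s_{d,\tau},\qquad f^-=U*\zeta_w+\Big(1-\int U\Big)\in V^{s'}_{d,0},$$
where constants are understood as functions on $[0,1]$.

Both densities exceed $1/2$ on $[0,1]$, so the Kullback–Leibler divergence between the two laws of the sample is at most $Cc_4$. The masses of their smooth parts differ by $\int U$. The two-point bound (Tsybakov (2009), section 2.4) gives a risk of at least $c(\int U)^2\ge cn^{\varepsilon-\gamma'}$. ∎

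## References

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* **38** 100–145.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

Chicken, E. (2001). Density estimation in Besov spaces via block thresholding. Technical Report 01-12, Department of Statistics, Purdue University.

Chicken, E. and Cai, T. T. (2005). Block thresholding for density estimation: local and global adaptivity. *J. Multivariate Anal.* **95** 76–106.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45** 923–958.

Eubank, R. L. and Speckman, P. L. (1994). Nonparametric estimation of functions with jump discontinuities. In *Change-point Problems*, IMS Lecture Notes **23** 130–144.

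Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. *J. Roy. Statist. Soc. Ser. B* **76** 495–580.

Hall, P., Kerkyacharian, G. and Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.* **26** 922–942.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process.* Cambridge University Press.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

Müller, H.-G. and Stadtmüller, U. (1999). Discontinuous versus smooth regression. *Ann. Statist.* **27** 299–337.

Pein, F. (2021). Change-point regression with a smooth additive disturbance. arXiv:2112.03878.

Reynaud-Bouret, P. (2003). Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probab. Theory Related Fields* **126** 103–153.

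Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Vinas, L. and Amini, A. A. (2025). Step and smooth decompositions as topological clustering. *J. Mach. Learn. Res.* **26** 1–36.
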